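\documentclass[10pt]{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arccosh}{arccosh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\id}{\mathrm{id}}

\title{A Square-Root Law for Worst-Case\\ Quantum Error Mitigation with Neighbor Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning-based quantum error mitigation judges a circuit by its Clifford relatives.
In the neighbor-informed learning (NIL) of Chen et al., the training circuits have every rotation angle set to a multiple of $\pi/2$, and they reproduce the mean squared error of the target circuits exactly.
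We determine how much noisier a single target can be than \emph{all} of its training circuits.

Let $d$ be the largest number of noisy locations that the observable meets in a training circuit, and let $\gamma$ be the cost of cancelling the noise at one location.
For every invertible Pauli channel, we prove that the worst-case overhead of exact mitigation equals the Chebyshev value $T_d(\gamma)$, and that nonlinear and adaptive protocols save at most a constant factor in shots.
Under depolarizing noise of small rate $p$, each training circuit keeps at least a fraction $F=(1-p)^d$ of its signal, yet the worst target has overhead about $F^{-\sqrt{3/p}}$.
The resulting law $\exp(\Theta(d\sqrt p))$, in place of $\exp(\Theta(dp))$, persists when every qubit is noisy at every time step.
Hence the cost of mitigation is not bounded by any fixed polynomial in the damping of the worst Clifford training circuit, or of the worst Pauli path.
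\end{abstract}

\section{Introduction}

Present quantum processors are noisy, and their outputs are commonly corrected by quantum error mitigation (QEM).
Zero-noise extrapolation (ZNE) and probabilistic error cancellation (PEC) do so by combining the outputs of modified circuits~\cite{temme,li}.
Learning-based methods fit the combination on classically simulable circuits~\cite{czarnik,strikis}.
Chen et al.~\cite{nil} unified these approaches as neighbor-informed learning (NIL).
Their training circuits keep the axis of each rotation and draw its angle from $\{0,\pi/2,\pi,3\pi/2\}$.
They proved that a linear estimator has the same mean squared error (MSE) on these circuits as on targets with uniformly random angles, and they left the relation to worst-case performance open.

An average can miss a few bad circuits, so it is natural to replace it by a maximum over the training circuits.
Earlier work suggests that this maximum should be a good guide.
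Clifford proxies predict the diamond distance of a circuit to leading order in its total noise~\cite{merkel}.
The decay of an observable is often modelled by an effective circuit volume~\cite{kechedzhi}.
Most recently, Suchsland et al.~\cite{suchsland} built mitigation methods on the weights of Pauli paths, with an overhead exponential in the noise rate times the largest relevant weight.
They note, however, that the summed path amplitudes are signed and unnormalized.
Govia et al.~\cite{govia} also found numerically, on one qubit, that a non-Clifford circuit can have a larger error than the worst Clifford one.
The known lower bounds for QEM~\cite{takagi,tsubouchi,quek} are stated in terms of the depth or size of the circuit, and do not say how large this discrepancy can be.

This leads to the following question: \textit{if every training circuit is only weakly affected by noise, how expensive can it be to mitigate the target?}
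In this work, we answer it exactly.
The worst-case overhead is a Chebyshev polynomial whose degree is the number of noisy locations seen by the worst training circuit.
Its exponent grows as the \emph{square root} of the noise rate.
At depolarizing rate $10^{-3}$, for example, every training circuit may keep $80\%$ of its signal while the target has overhead $10^5$, which multiplies the number of shots by about $10^{10}$.

The upper bound adapts an extrapolation argument of Eskenazis and Ivanisvili~\cite{ei} for polynomials on the Hamming cube; see also~\cite{fhkl}, and~\cite{krebsbach} for Chebyshev nodes in ZNE.
Our main contributions are the two lower bounds.
Extremal polynomials are easy to write down.
The difficulty is to obtain them from a one-qubit Pauli observable whose weight stays small at \emph{every} setting of the angles, and then to do so when the gates of the construction are themselves noisy and can be modified by the protocol.

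\section{Neighbor Circuits and Training Weight}\label{sec:framework}

\paragraph{General framework.}
An \emph{architecture} consists of a circuit $C(\theta)$ acting on $|0^n\rangle$, a Pauli observable $O$, and a list of noisy locations.
The circuit contains fixed one- and two-qubit Clifford gates and $m$ single-qubit rotations $R_P(\theta_i)=e^{-i\theta_iP/2}$ with $P\in\{X,Y,Z\}$.
A location $\ell$ is a set of qubits at a given time, on which an invertible Pauli channel $\N_\ell$ acts.
As in~\cite{nil}, the noise does not depend on $\theta$.
Each $\theta$ defines a \emph{target}, with ideal expectation value $y(\theta)$ and noisy expectation value $\widetilde y(\theta)$.

A \emph{Pauli neighbor} inserts Pauli gates at any number of noisy locations.
The inserted gates may be random, so the ZNE neighbors for depolarizing noise are included.
A \emph{CPTP neighbor} inserts arbitrary channels instead.
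We write $x_i(\theta)$ for the noisy expectation value of the $i$-th neighbor.
A linear estimator $\sum_ic_ix_i(\theta)$ has \emph{overhead} $\|c\|_1$.
Sampling neighbor $i$ with probability $|c_i|/\|c\|_1$ evaluates it with variance at most $\|c\|_1^2$ per shot.

Each inverse has a unique expansion $\N_\ell^{-1}(\rho)=\sum_Pg_\ell(P)P\rho P$.
We put $\gamma=\max_\ell\|g_\ell\|_1$ and assume $\gamma>1$.
For single-qubit depolarizing noise $\rho\mapsto(1-p)\rho+p\tr(\rho)I/2$,
\begin{equation}\label{eq:gamma}
\gamma=\frac{1+p/2}{1-p}.
\end{equation}

\paragraph{Training weight.}
The \emph{training circuits} are the Clifford circuits $C(\omega)$ with $\omega\in\Omega=\{0,\pi/2,\pi,3\pi/2\}^m$.
Propagated backward through $C(\omega)$, the observable remains a signed Pauli operator.
Let $w(\omega)$ be the number of noisy locations on which it acts nontrivially.
The \emph{training weight} of the architecture is
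\[
d=\max\{w(\omega):\omega\in\Omega,\ y(\omega)\neq0\}.
\]
Under depolarizing noise $\widetilde y(\omega)=(1-p)^{w(\omega)}y(\omega)$, so the worst training circuit keeps a fraction $F=(1-p)^d$ of its signal.

Every Pauli path of a target is the trajectory of $O$ in some training circuit: take the angle $\pi/2$ wherever the path changes at a rotation, and $0$ elsewhere.
Thus $d$ also bounds the weight of every Pauli path that contributes to any target.

\paragraph{General protocols.}
Our lower bounds allow more than linear estimators.
A \emph{protocol} knows the architecture and the noise, and has unlimited training data.
For each shot it chooses a neighbor of the target, possibly using earlier outcomes, and measures $O$.
It may output any function of its record.
As in NIL, the protocol is not given $\theta$.
In fact, our lower bounds hold even if it is given all angles but one.
It is \emph{$\varepsilon$-accurate} if, for every $\theta$, its output is within $\varepsilon$ of $y(\theta)$ with probability at least $2/3$.

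\section{Mathematical Characterizations of the Overhead}

\paragraph{Cost on the training circuits.}
Under depolarizing noise, one ZNE estimator with overhead at most $32F^{-6}\varepsilon^{-2}$ has error at most $\varepsilon$ on every training circuit (Proposition~\ref{prop:train}).
By the identity of~\cite{nil}, its MSE on uniformly random targets is at most $\varepsilon^2$.
Both the training cost and the average-case cost are therefore polynomial in $1/F$, whatever the size of the circuit.

\paragraph{Exact worst-case overhead.}
The worst target behaves differently.
Let $T_d$ be the Chebyshev polynomial, defined by $T_d(\cos\alpha)=\cos d\alpha$.

\begin{theorem}[informal]\label{thm:main}
Fix an invertible Pauli channel acting at each noisy location.
Over all architectures of training weight at most $d$, the supremum of the overhead needed to recover $y(\theta)$ exactly for all $\theta$ is $T_d(\gamma)$.
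The worst-case number of shots of the best $\varepsilon$-accurate protocol is $\Theta(T_d(\gamma)^2/\varepsilon^2)$, with absolute constants.
Both statements hold for Pauli neighbors and for CPTP neighbors.
\end{theorem}

The formal statements are Theorems~\ref{thm:upper} and~\ref{thm:lower}.
The optimum is attained by a linear estimator with $d+1$ randomized Pauli neighbors.
In the worst case, neither nonlinear models nor CPTP neighbors improve its shot count by more than a constant factor.

The hard target runs Grover's search~\cite{grover} for its own faults.
We store the search register in the amplitudes of a single Majorana operator, using the correspondence between matchgates and orthogonal matrices~\cite{jm,jkmw}.
At Clifford angles this operator occupies one mode at a time, so $d$ queries inspect at most $d$ locations.
At the target angles it queries them in superposition.
Search with $d$ queries misses a fraction $p$ of marked items with probability only $\exp(-\Theta(d\sqrt p))$~\cite{bcwz,ylc}, and we arrange that the signal survives only when the faults are missed.

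\paragraph{Error without mitigation.}
If each location fails with probability at most $\eta$, every training circuit has error at most $2\eta d$.
For targets the bound is $2\eta d^2$, and it is asymptotically attained (Theorem~\ref{thm:upper} and Corollary~\ref{cor:raw}).
A target can thus be quadratically more sensitive to noise than its training circuits, and no more.

\paragraph{Noise at every location.}
The architectures that attain Theorem~\ref{thm:main} are noisy only at selected locations.
One might hope that the effect disappears when the search circuit is charged for its own weight.
It does not.

\begin{theorem}[informal]\label{thm:main2}
Suppose that every qubit is depolarized at rate $p\le1/2$ after every layer, and that $d\sqrt p$ exceeds an absolute constant.
The worst-case number of shots needed for accuracy $1/2$ with Pauli neighbors, at training weight at most $d$, is $\exp(\Theta(d\sqrt p))$.
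\end{theorem}

The lower bound is Theorem~\ref{thm:uniform}.
Its proof uses a two-query gadget that doubles the weight of the observable and almost quadruples the probability of an error.
We design the gadget so that no Pauli insertion can reduce this amplification.
We then compose it recursively, in the manner of the separation between degree and sensitivity in~\cite{ns}.

\section{Examples and Comparison}

\paragraph{Depolarizing noise.}
Since $T_d(\gamma)=\cosh(d\arccosh\gamma)$, Eq.~\eqref{eq:gamma} gives
\[
\tfrac12F^{-\beta}\le T_d(\gamma)\le F^{-\beta},\qquad
\beta=\frac{\arccosh\gamma}{-\ln(1-p)}=(1+O(p))\sqrt{3/p}.
\]
Table~\ref{tab} compares this overhead with $\gamma^d$, the cost of PEC on $d$ locations.

\begin{table}[h]
\centering
\begin{tabular}{cccc}
\toprule
$d$ & $F$ & $\gamma^d$ & $T_d(\gamma)$\\
\midrule
100 & 0.90 & 1.16 & $1.2\times10^{2}$\\
223 & 0.80 & 1.40 & $1.0\times10^{5}$\\
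500 & 0.61 & 2.12 & $4.0\times10^{11}$\\
\bottomrule
\end{tabular}
\caption{Worst training signal and overheads at $p=10^{-3}$.}\label{tab}
\end{table}

\paragraph{Almost noiseless training circuits.}
Take $d=\lfloor p^{-3/4}\rfloor$ in Theorem~\ref{thm:main2} and let $p\to0$.
Without any mitigation, every training circuit has error at most $p^{1/4}$, and every Pauli path keeps at least a fraction $1-p^{1/4}$ of its amplitude.
Nevertheless, $\exp(\Omega(p^{-1/4}))$ shots are needed to tell $y=1$ from $y=-1$.
In particular, for methods based on noise insertion, a bound on the path weight alone cannot turn the scaling $\exp(O(pd))$ discussed in~\cite{suchsland} into a worst-case guarantee.

\paragraph{The role of fixed axes.}
Consider circuits of CZ gates in which every wire segment carries a general single-qubit gate.
There some training circuit fills the light cone of $O$, and overhead $F^{-3/2}$ suffices for every target (Proposition~\ref{prop:dressed}).
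The square-root law relies on rotations with restricted axes, which is the structure that the training method of~\cite{nil} is designed to preserve.

\section{Discussions}

We have determined the worst-case cost of mitigation with neighbor circuits in terms of the noisiest training circuit.
The result is consistent with the average-case identity of~\cite{nil}, because the hard targets are atypical.
They are, however, global extrema of $y(\theta)$, which is the kind of point that a variational algorithm seeks.

Our circuits are designed to be hard, and we make no claim that common ansatz circuits behave in this way.
The lower bounds concern protocols that measure $O$ and do not know all the angles.
Theorem~\ref{thm:main2} uses long-range gates, has a very small constant in its lower bound, and does not cover CPTP neighbors.
It remains open to find its sharp constant, and to decide whether the exponent $d\sqrt p$ is attained on a two-dimensional lattice with noise everywhere.

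\appendix
\section*{\centering Supplemental Material}

\section{Upper Bounds}

\subsection{All Target Circuits}

\begin{lemma}\label{lem:degree}
Consider an architecture of training weight at most $d$.
Replace the noise at each location by a trace-preserving real linear combination of Pauli conjugations that is affine in a parameter $t$.
Then, for every $\theta$, the expectation value of $O$ is a polynomial in $t$ of degree at most $d$.
\end{lemma}

\begin{proof}
Call this value $h_\theta(t)$.
The channel of $R_P(\theta_i)$ is a linear combination of $1$, $\cos\theta_i$ and $\sin\theta_i$.
Interpolating in each angle gives
\[
h_\theta(t)=\sum_{\omega\in\Omega}h_\omega(t)\prod_{i=1}^m\frac{1+2\cos(\theta_i-\omega_i)}4 .
\]
In a training circuit, each location multiplies the propagated observable by a number that is affine in $t$.
This number is $1$ if the observable acts trivially there.
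Hence $h_\omega(t)$ is $y(\omega)$ times a product of $w(\omega)$ affine functions, and it either vanishes or has degree at most $d$.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Consider an architecture of training weight at most $d$, where $d\ge1$.
\begin{enumerate}
\item[(i)] There are $d+1$ Pauli neighbors and coefficients with $\|c\|_1=T_d(\gamma)$ such that $y(\theta)=\sum_{i=0}^dc_ix_i(\theta)$ for all $\theta$.
Consequently, there is an $\varepsilon$-accurate protocol with $\lceil3T_d(\gamma)^2/\varepsilon^2\rceil$ shots.
\item[(ii)] If each $\N_\ell$ applies a nonidentity Pauli with probability at most $\eta$, then $|\widetilde y(\theta)-y(\theta)|\le2\eta d^2$ for all $\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The positive and negative parts of $g_\ell$ have masses $(\|g_\ell\|_1\pm1)/2$.
Add mass $(\gamma-\|g_\ell\|_1)/2$ at the identity to both parts and normalize them.
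This gives Pauli channels $\mathcal A_\ell,\mathcal B_\ell$ such that
\[
\mathcal M_\ell(t)=\frac{1+t}2\mathcal A_\ell+\frac{1-t}2\mathcal B_\ell
\]
is a Pauli channel for $|t|\le1$ and equals $\N_\ell^{-1}$ at $t=\gamma$.
Let $h_\theta(t)$ be the expectation value with $\mathcal M_\ell(t)$ inserted at every location.
Then $h_\theta(\gamma)=y(\theta)$, and $\deg h_\theta\le d$ by Lemma~\ref{lem:degree}.

Take the neighbors $x_i(\theta)=h_\theta(t_i)$ with $t_i=\cos(i\pi/d)$, and the Lagrange coefficients $c_i=\prod_{j\ne i}(\gamma-t_j)/(t_i-t_j)$.
The sign of $c_i$ is $(-1)^i=T_d(t_i)$, so $\|c\|_1=\sum_ic_iT_d(t_i)=T_d(\gamma)$.
The shot count follows from Chebyshev's inequality.

(ii) Write $\N_\ell=(1-\eta)\id+\eta\mathcal Q_\ell$ with $\mathcal Q_\ell$ a Pauli channel, and replace $\eta$ by $t$.
The expectation value is a polynomial of degree at most $d$, bounded by $1$ in absolute value on $[0,1]$.
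By Markov's polynomial inequality~\cite{be}, the derivative of such a polynomial is bounded by $2d^2$ on $[0,1]$.
\end{proof}

\subsection{Training Circuits and General Single-Qubit Gates}

In this subsection every location carries single-qubit depolarizing noise of rate $p<1$, and $F=(1-p)^d$.
The first statement is a form of Richardson extrapolation.

\begin{proposition}\label{prop:train}
For $0<\varepsilon<1$, there is a linear estimator on ZNE neighbors with $\|c\|_1\le32F^{-6}\varepsilon^{-2}$ and error at most $\varepsilon$ on every training circuit.
\end{proposition}

\begin{proof}
Let $H=1+\lfloor\log_{3/2}(1/F)\rfloor$ and $J=H+\lceil\log_2(1/\varepsilon)\rceil$.
On $C(\omega)$, the neighbor with noise $\N_\ell^{\alpha}$ has value $\lambda^\alpha y(\omega)$, where $\lambda=(1-p)^{w(\omega)}$.
We may assume $y(\omega)\ne0$, so that $\lambda\ge F$ and $s=1-\lambda^{1/H}\in[0,1/3]$.
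Truncate the series
\[
1=\lambda(1-s)^{-H}=\sum_{j\ge0}\binom{H+j-1}{j}\lambda s^j
\]
after $j=J$.
The remainder is at most $2^{-J}\lambda(1-2s)^{-H}\le2^{H-J}\le\varepsilon$.
Expanding the powers of $s$ writes the truncated sum as $\sum_{i=0}^Jc_i\lambda^{1+i/H}$, with $c$ independent of $\lambda$ and
\[
\|c\|_1\le2^J\binom{H+J}{J}\le2^{H+2J}\le4\cdot8^H\varepsilon^{-2}\le32F^{-6}\varepsilon^{-2}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:dressed}
Suppose that the circuit consists of CZ gates and a sequence $R_ZR_XR_Z$ on every wire segment, including the first and last segment of each qubit.
Then an estimator with overhead at most $F^{-3/2}$ is exact for all $\theta$.
\end{proposition}

\begin{proof}
The training angles of $R_ZR_XR_Z$ give all single-qubit Clifford gates.
Going backward, choose them to turn each nonidentity factor of the observable into $X$, or into $Z$ on an initial segment.
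A CZ gate maps $X\otimes I$, $I\otimes X$ and $X\otimes X$ to operators supported on both qubits.
This training circuit has label $\pm1$ and meets every location in the backward light cone of $O$.
The light cone therefore contains exactly $d$ locations.
PEC restricted to it~\cite{tran} has overhead $\gamma^d$, and $\gamma\le(1-p)^{-3/2}$ by Eq.~\eqref{eq:gamma}.
\end{proof}

\section{Tools for the Lower Bounds}

\subsection{Majorana Registers}\label{app:register}

We recall the standard matchgate calculation~\cite{jm} in the form we need.
On a \emph{register} of qubits $0,1,\dots,r$, define the \emph{modes} $\chi_a=Z_0\cdots Z_{a-1}X_a$.
The \emph{vector} of the register is $(\langle\chi_0\rangle,\dots,\langle\chi_r\rangle)$, and $e_0,\dots,e_r$ are the standard basis vectors.
Every register begins with a Hadamard gate on qubit $0$, after which its vector is $e_0$.
It ends with another Hadamard gate on qubit $0$, after which $\langle Z_0\rangle$ is coordinate $0$ of the preceding vector.
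We call qubit $0$ the \emph{output}.
Three kinds of gates act in between.

\begin{enumerate}
\item Let $G_j(\vartheta)=\exp(i\vartheta Y_{j-1}X_j/2)$.
It is implemented by $R_Y(-\vartheta)$ on qubit $j-1$ between two CNOT gates from $j-1$ to $j$.
Its generator commutes with all modes except $\chi_{j-1}$ and $\chi_j$, and
\[
G_j^\dagger\chi_{j-1}G_j=\cos\vartheta\,\chi_{j-1}-\sin\vartheta\,\chi_j,\qquad
G_j^\dagger\chi_jG_j=\sin\vartheta\,\chi_{j-1}+\cos\vartheta\,\chi_j .
\]
Thus it rotates coordinates $(j-1,j)$ of the vector by $\vartheta$.
We use the same symbol for this rotation matrix.
\item A Pauli gate multiplies the vector by a \emph{sign matrix}, that is, a diagonal matrix with entries $\pm1$.
In particular, $Z_a$ negates coordinate $a$ only.
\item A CZ gate between qubit $a$ and an external \emph{data qubit} multiplies $\chi_a$ by $Z$ on the data qubit, and fixes the other modes.
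If the data qubit has $Z$-value $b=\pm1$, coordinate $a$ is multiplied by $b$.
\end{enumerate}

Every orthogonal matrix on an interval of modes is a product of rotations $G_j$ inside that interval and at most one $Z_a$.
The angles of all these rotations are parameters of the architecture, so all of them are replaced in the training circuits.
At a training angle, $G_j$ either fixes or exchanges $\chi_{j-1}$ and $\chi_j$, up to signs.

Once a qubit serves as a data qubit, it will undergo only CZ and Pauli gates and is then discarded.
We may therefore regard it as measured in the $Z$ basis beforehand.

\subsection{From Small Signals to Shot Counts}

\begin{lemma}\label{lem:test}
Suppose that $|y(\theta)-y(\theta')|>2\varepsilon$, and that every allowed neighbor satisfies $|x(\theta)|,|x(\theta')|\le z$.
Then an $\varepsilon$-accurate protocol needs at least $1/(9z^2)$ shots.
\end{lemma}

\begin{proof}
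The protocol distinguishes $\theta$ from $\theta'$, so its two distributions of records have total variation distance at least $1/3$.
At least one shot is needed, so we may assume $z<1$.
Two $\pm1$ variables with means $\sin\alpha$ and $\sin\alpha'$, where $|\alpha|,|\alpha'|\le\arcsin z$, have Bhattacharyya coefficient $\cos\frac{\alpha-\alpha'}2\ge\sqrt{1-z^2}$.
Conditioning on the preceding record and using induction, the records of $S$ shots have coefficient $B\ge(1-z^2)^{S/2}$.
Total variation distance is at most $\sqrt{1-B^2}$, so $1/9\le1-B^2\le Sz^2$.
\end{proof}

\section{Optimality of the Chebyshev Overhead}

\begin{lemma}\label{lem:positive}
For $\gamma\ge1$, there is a probability vector $(\mu_0,\dots,\mu_d)$ with $T_d(\gamma t)/T_d(\gamma)=\sum_k\mu_kT_k(t)$.
\end{lemma}

\begin{proof}
Nonnegative combinations of Chebyshev polynomials are closed under products and derivatives, because $2T_aT_b=T_{a+b}+T_{|a-b|}$ and $T_a'=a\sum_{i=0}^{a-1}T_{|a-1-2i|}$.
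Taylor's formula
\[
T_d(\gamma t)=\sum_{r=0}^d\frac{(\gamma-1)^r}{r!}\,t^r\,T_d^{(r)}(t)
\]
therefore gives $\mu_k\ge0$.
Setting $t=1$ gives $\sum_k\mu_k=1$.
\end{proof}

Consider locations of $\kappa$ qubits.
Prepare $\kappa$ Bell pairs, apply a Pauli operator to their first halves, and undo the preparation.
The result is a basis state $|\xi\rangle$ with $\xi\in E=\mathbb F_2^{2\kappa}$.
This identifies the Pauli group modulo phases with $E$.

\begin{lemma}\label{lem:circuit}
Let $\varphi:E\to[-1,1]$, let $(\mu_0,\dots,\mu_d)$ be a probability vector, and let $M\ge1$.
There is an architecture of size $\mathrm{poly}(4^\kappa,d,M)$, with $M$ noisy locations and a one-qubit observable, that has the following properties.
\begin{enumerate}
\item[(i)] Every training circuit has $w(\omega)\le d$.
\item[(ii)] There are targets $\theta_\tau$, $\tau\in[-1,1]$, that differ in one angle and whose expectation value under the faults $\xi_1,\dots,\xi_M\in E$ is
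\[
\tau\sum_{k=0}^d\mu_kT_k(t),\qquad t=\frac1M\sum_{j=1}^M\varphi(\xi_j).
\]
\item[(iii)] Every CPTP neighbor has the same expectation value as some Pauli neighbor.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.}
Place location $j$ on the first halves of its own $\kappa$ Bell pairs, and then undo their preparation.
These $2\kappa$ qubits hold $\xi_j$ and form data group $j$.

The register has modes $(j,k,\zeta,b)$ with $1\le j\le M$, $0\le k\le d$, $\zeta\in E$ and $b\in\{0,1\}$, in lexicographic order, followed by one spare mode.
The modes with a given $j$ form \emph{block} $j$, which is an interval.
The modes with a given $k$ form \emph{sector} $k$.
Put
\[
u_k=\frac1{\sqrt M}\sum_je_{(j,k,0,0)},\qquad u=\sum_k\sqrt{\mu_k}\,u_k .
\]

Fix $(j,k)$ and consider the modes $(j,k,\cdot,\cdot)$.
CZ gates with data group $j$ multiply mode $(j,k,\zeta,b)$ by $(-1)^{\zeta\cdot\xi_j}$.
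Conjugating this by the Walsh--Hadamard matrix on $\zeta$ gives the shift $\zeta\mapsto\zeta+\xi_j$.
A \emph{query} on $(j,k)$ applies this shift, then the matrix
\[
\bigoplus_{\zeta\in E}\begin{pmatrix}\varphi(\zeta)&\sqrt{1-\varphi(\zeta)^2}\\ \sqrt{1-\varphi(\zeta)^2}&-\varphi(\zeta)\end{pmatrix},
\]
and then the shift again.
The result is a symmetric orthogonal matrix whose diagonal entry at $(j,k,0,0)$ is $\varphi(\xi_j)$.
All rotations in the query act inside block $j$.

The register first undergoes $G_1(\arccos\tau)$, and then an orthogonal matrix $V$ that maps $e_0$ to $u$ and $e_1$ to the spare mode.
Next come rounds $r=1,\dots,d$.
Round $r$ applies a query to every $(j,k)$ with $k\ge r$, and then the reflection $R_k=2u_ku_k^\top-I$ in each sector $k\ge r$.
Finally we apply $V^\top$.
The observable is $Z$ on the output.

(i) In a training circuit, between the gates listed in Appendix~\ref{app:register}, the propagated observable is a single mode $\pm\chi_a$ times $Z$ operators on data qubits.
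During the queries of one round, $a$ stays in one block $j$, so $Z$ operators are acquired only from data group $j$.
The observable therefore meets at most $d$ data groups, and hence at most $d$ locations.

(ii) In sector $k$, the queries of one round form a symmetric orthogonal matrix $B$ with $u_k^\top Bu_k=t$.
The rounds together apply $W^k$, where $W=R_kB$.
We use the usual identity for a product of two reflections~\cite{lc}:
\[
(W+W^{-1})u_k=(2tu_k-Bu_k)+Bu_k=2tu_k .
\]
It shows that the numbers $u_k^\top W^su_k$, $s=0,1,\dots$, satisfy the Chebyshev recurrence with initial values $1$ and $t$.
Thus $u_k^\top W^ku_k=T_k(t)$.
The rounds preserve the sectors and fix the spare mode, so summing over the sectors proves the claim.

(iii) Insert a channel with Kraus operators $K_i$ on the noisy qubits, after a fault $\xi\in E^M$.
The data qubits then read $\xi'$ with probability $4^{-\kappa M}\sum_i|\tr(P_{\xi'}K_iP_\xi)|^2$, where $P_\xi$ is the Pauli operator labelled by $\xi$.
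This depends only on $\xi+\xi'$.
The channel therefore acts as an independent random Pauli insertion.
\end{proof}

\begin{theorem}[Optimality]\label{thm:lower}
Let $\N$ be an invertible $\kappa$-qubit Pauli channel with cancellation cost $\gamma$.
Let $d\ge1$, $0<\delta\le1$ and $\Gamma=T_d(\gamma)$.
There is an architecture of size $\mathrm{poly}(4^\kappa,d,\gamma,1/\delta)$, with noise $\N$ at each location and training weight at most $d$, whose targets $\theta_\tau$ satisfy
\[
y(\theta_\tau)=\tau,\qquad|x(\theta_\tau)|\le\frac{(1+\delta)|\tau|}{\Gamma}\quad\text{for every CPTP neighbor.}
\]
Consequently, a linear estimator with error at most $\varepsilon$ for all $\theta$ has overhead at least $(1-\varepsilon)\Gamma/(1+\delta)$.
For $\delta=1/20$ and $0<\varepsilon\le1/2$, every $\varepsilon$-accurate protocol needs at least $\Gamma^2/(40\varepsilon^2)$ shots.
\end{theorem}

\begin{proof}
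Let $\nu$ be the fault distribution of $\N$ on $E$, and let $g$ be its inverse under convolution, so that $\|g\|_1=\gamma$.
Define $\varphi=(g*\sgn g)/\gamma$.
Then
\begin{equation}\label{eq:phi}
|\varphi|\le1,\qquad\varphi(0)=1,\qquad|\nu*\varphi|=|\sgn g|/\gamma\le1/\gamma .
\end{equation}
Apply Lemma~\ref{lem:circuit} with this $\varphi$, the vector $\mu$ of Lemma~\ref{lem:positive}, and
\[
M=\lceil32\gamma^2d^4\delta^{-2}\ln(4\Gamma/\delta)\rceil .
\]
Given the faults, the expectation value is $\tau T_d(\gamma t)/\Gamma$.
Without faults $t=1$, so $y(\theta_\tau)=\tau$.

By Lemma~\ref{lem:circuit}(iii) and convexity, it suffices to treat a deterministic Pauli insertion.
The total faults at the $M$ locations are then independent, and each is distributed as a translate of $\nu$.
Hence $t$ is an average of $M$ independent variables in $[-1,1]$, and $|\E t|\le1/\gamma$ by Eq.~\eqref{eq:phi}.
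By Hoeffding's inequality, $|t-\E t|\le\delta/(4\gamma d^2)$ except with probability at most $\delta/(2\Gamma)$.
When this holds, the bound $\arccosh(1+s)\le\sqrt{2s}$ gives
\[
|T_d(\gamma t)|\le T_d\Bigl(1+\frac\delta{4d^2}\Bigr)\le\cosh\sqrt{\delta/2}\le1+\frac\delta2 .
\]
Otherwise $|T_d(\gamma t)|\le\Gamma$, since $|t|\le1$.
Thus $\E|T_d(\gamma t)|\le1+\delta$, which proves the bound on $x$.

For the overhead, take $\tau=1$.
For the shots, apply Lemma~\ref{lem:test} to $\tau=\pm2\varepsilon$ and use $36(21/20)^2<40$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove Theorem~\ref{thm:main}.
The same circuit shows that Theorem~\ref{thm:upper}(ii) is sharp.

\begin{corollary}\label{cor:raw}
Let each location fail with probability $\eta$.
At training weight at most $d$, the error $|\widetilde y(\theta)-y(\theta)|$ can be arbitrarily close to $2\sin^2(d\arcsin\sqrt\eta)$, which is $(2-o(1))\eta d^2$ as $\eta d^2\to0$.
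\end{corollary}

\begin{proof}
In Lemma~\ref{lem:circuit}, take $\tau=1$, $\mu_d=1$, $\varphi(0)=1$, and $\varphi=-1$ elsewhere.
Then $y=1$.
As $M\to\infty$, the law of large numbers gives $\widetilde y\to T_d(1-2\eta)=1-2\sin^2(d\arcsin\sqrt\eta)$.
\end{proof}

\section{Noise at Every Location}

In this section, a neighbor may insert Pauli gates on any qubit after any layer.

\subsection{An Amplifier That Pauli Insertions Cannot Weaken}

On a register with modes $0,\dots,M$, a \emph{sweep} is a product $G_M(\vartheta_M)\cdots G_1(\vartheta_1)$.
A \emph{reverse sweep} has its gates in the opposite order.
Using spherical coordinates, a sweep can map $e_0$ to any unit vector.
Its transpose is a reverse sweep.

\begin{lemma}\label{lem:sweep}
Let a sweep or reverse sweep have matrix $S$.
After Pauli gates are inserted anywhere in its implementation, its matrix is $\Sigma'S\Sigma$ for some sign matrices $\Sigma,\Sigma'$.
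\end{lemma}

\begin{proof}
A Pauli gate inside the implementation of $G_j$ can be moved outward through the adjacent CNOT.
It remains to treat a sign matrix between $G_j$ and $G_{j+1}$.
Write it as a product of two sign matrices, the first constant on $\{0,\dots,j\}$ and the second constant on $\{j,\dots,M\}$.
The first commutes with $G_1,\dots,G_j$, and the second with $G_{j+1},\dots,G_M$.
Both commute with all other sign matrices, so they can be moved to opposite ends of the sweep.
\end{proof}

For an integer $L\ge3$, put $M=L^2$ and $h=(L(L+1))^{-1/2}$, and define the unit vectors
\[
u=h(\sqrt L,1,\dots,1),\qquad v=h(1,\dots,1,\sqrt L)
\]
with coordinates $0,\dots,M$.
Let $A$ be the sweep whose angles all equal $\vartheta$, where
\[
\cos\vartheta=\frac{2\sqrt L}{L+1},\qquad\sin\vartheta=\frac{L-1}{L+1}.
\]
Rotation by $\vartheta$ maps $(\sqrt L,1)$ to $(1,\sqrt L)$.
Moreover, coordinate $j$ is untouched before $G_j$, and coordinate $j-1$ is untouched after it.
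Therefore
\begin{equation}\label{eq:A}
Au=v,\qquad A_{j-1,j}=-\sin\vartheta\quad(1\le j\le M).
\end{equation}

The \emph{$L$-amplifier} has $M$ data qubits, with $Z$-values $b_1,\dots,b_M$, and its own register.
Between its two Hadamard gates it applies:
\begin{enumerate}
\item a sweep mapping $e_0$ to $u$;
\item a layer of CZ gates implementing $D(b)=\diag(1,b_1,\dots,b_M)$;
\item the sweep $A$;
\item a layer of CZ gates implementing $D'(b)=\diag(b_1,\dots,b_M,1)$;
\item a reverse sweep mapping $v$ to $e_0$.
\end{enumerate}
Its depth is $9M+4$, and its output has mean $v^\top D'(b)AD(b)u$.
If all $b_j=1$, the output is $+1$ with certainty.

For a random sign $b$, let $r(b)=(1-|\E b|)/2$ be the probability of its less likely value.

\begin{lemma}\label{lem:amp}
Let $0<q\le1/(16L^3)$, and let the data $b_j$ be independent with $r(b_j)\ge q$.
For any fixed Pauli insertions in the $L$-amplifier, the $Z$-value $b_{\rm out}$ of its output satisfies
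\[
r(b_{\rm out})\ge4(1-3/L)\,q .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sweep}, the mean of the output given $b$ has the form
\[
\Phi(b)=v^\top\Sigma'D'(b)AD(b)\Sigma u
\]
for fixed sign matrices $\Sigma,\Sigma'$.
These matrices also absorb the overall sign and any inserted flips of the data qubits.

Since $|\E b_j|\le1-2q$, we can write $b_j=\beta_j\xi_j$ with all these signs independent and $\Pr[\xi_j=-1]=q$.
Condition on $\beta$ and absorb it into $\Sigma$ and $\Sigma'$.
By the triangle inequality, it suffices to bound $|\E\Phi(\xi)|$ for all $\Sigma,\Sigma'$.
We claim that
\begin{equation}\label{eq:amp}
|\E\Phi(\xi)|\le1-(1-Mq)\frac{8Mq}{(L+1)^2}.
\end{equation}

\emph{Case 1: both $\Sigma$ and $\Sigma'$ belong to $\{I,-I\}$.}
If $\xi_j$ is the only negative entry of $\xi$, then Eq.~\eqref{eq:A} gives
\[
|\Phi(\xi)|=|(v-2he_{j-1})^\top A(u-2he_j)|=|1-4h^2(1+\sin\vartheta)|=1-\frac8{(L+1)^2}.
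\]
Exactly one entry is negative with probability $Mq(1-q)^{M-1}\ge Mq(1-Mq)$.
Since $|\Phi|\le1$ always, Eq.~\eqref{eq:amp} follows.

\emph{Case 2: one of them does not belong to $\{I,-I\}$.}
We show that $|\Phi(\mathbf1)|\le1-h^2/2$, where $\mathbf1=(1,\dots,1)$.
If $\Sigma=\pm I$, then $|\Phi(\mathbf1)|=|\sum_a\Sigma'_{aa}v_a^2|\le1-2h^2$, because both signs occur in $\Sigma'$.
Otherwise, we may assume $\Sigma_{00}=1$.
Let $j\ge1$ be the first index with $\Sigma_{jj}=-1$.
When $A$ acts on $\Sigma u$, the gate $G_j$ receives the pair $h(\sqrt L,-1)$, so
\[
(A\Sigma u)_{j-1}=h(\sqrt L\cos\vartheta+\sin\vartheta)=h\,\frac{3L-1}{L+1}\ge2h .
\]
Coordinate $j-1$ of $\Sigma'v$ has absolute value $h$.
Both vectors have unit length, and hence
\[
1-|\Phi(\mathbf1)|=\tfrac12\min_\pm\|A\Sigma u\pm\Sigma'v\|^2\ge h^2/2 .
\]
Now $\Pr[\xi=\mathbf1]\ge1-Mq$, and the assumption on $q$ gives $h^2/2\ge8Mq/(L+1)^2$.
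This proves Eq.~\eqref{eq:amp} in this case too.

Finally, Eq.~\eqref{eq:amp} yields
\[
r(b_{\rm out})\ge4q(1-Mq)\frac{L^2}{(L+1)^2}\ge4q\Bigl(1-\frac1L\Bigr)\Bigl(1-\frac2L\Bigr)\ge4\Bigl(1-\frac3L\Bigr)q.\qedhere
\]
\end{proof}

\subsection{Recursive Composition}

\begin{theorem}[Noise everywhere]\label{thm:uniform}
There are absolute constants $c,C>0$ with the following property.
Let $0<p\le1/2$, let $d\ge C/\sqrt p$, and let every qubit be depolarized at rate $p$ after every layer.
There is an architecture with a one-qubit observable in which every training circuit has $w(\omega)\le d$, and there are two targets $\theta_\pm$, differing in one angle, such that
\[
y(\theta_\pm)=\pm1,\qquad|x(\theta_\pm)|\le e^{-cd\sqrt p}\quad\text{for every Pauli neighbor.}
\]
Every $\frac12$-accurate protocol with Pauli neighbors therefore needs at least $e^{2cd\sqrt p}/9$ shots.
With $k=\lceil\log_4(1/p)\rceil$, the circuit has depth $O(k^5+\log d)$ and at most $d\,2^{O(k\log(k+1))}$ qubits.
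\end{theorem}

\begin{proof}
\emph{Construction.}
Note that $k\ge1$, $4^{-k}\le p$ and $2^k\le2/\sqrt p$.
For $1\le i\le k$, put
\[
L_i=24\min(i,k+1-i)^2,\qquad M_i=L_i^2 .
\]
A tree of height $0$ is a single qubit, called a \emph{leaf}, which undergoes one $Z$ gate.
A tree of height $i$ is an $L_i$-amplifier whose data qubits are the outputs of $M_i$ disjoint trees of height $i-1$.
Stage $0$ of the circuit is the layer of leaf gates, and stage $i$ runs all amplifiers of height $i$ in parallel.
Since $M_i\le24^2i^4$, stages $0,\dots,i$ contain $O(i^5)$ layers, uniformly in $k$.

Take $K$ disjoint trees of height $k$, with $K$ chosen below.
Compute the parity of their outputs into one qubit with a balanced tree of CNOT gates, and let $O$ be $Z$ on this qubit.
The angles specified above define $\theta_+$, and $y(\theta_+)=1$.
To obtain $\theta_-$, add $\pi$ to the first angle of one amplifier of height $k$.
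This negates its vector, so $y(\theta_-)=-1$.

\emph{Training weight.}
Fix a training circuit and propagate $O$ backward.
The parity layers contribute weight at most $2K$, and leave $Z$ on the output of each tree.
Call an amplifier \emph{active} if the observable is $Z$ on its output at the end of its stage.
Inside an active amplifier, the observable is a single mode at each of the two CZ layers, so it acquires $Z$ on at most two data qubits.
An inactive amplifier acquires none.
Each tree thus has at most $2^{k-i}$ active amplifiers of height $i$.

Every location of stages $0,\dots,k$ that the observable meets can be assigned to an active amplifier, of some height $i$, so that it lies on one of the $2M_i+1$ register and data qubits of that amplifier during stages $0,\dots,i$.
The weight of one tree, including idle qubits, is therefore at most
\[
\sum_{i=1}^k2^{k-i}(2M_i+1)\,O(i^5)\le C_12^k
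\]
for an absolute constant $C_1$.
Set $C=2C_1+2$ and $K=\lfloor d\sqrt p/C\rfloor$.
Then $w(\omega)\le K(C_12^k+2)\le d$, and $K\ge d\sqrt p/(2C)$.

\emph{Noisy signal.}
Condition on the inserted Pauli gates and on all faults except those on the leaves in stage $0$.
The conditioned faults act as further fixed insertions.
The $Z$-values of the leaves are independent and have $r=p/2$, and disjoint trees have independent outputs.
Define
\[
c_0=\min_{j\ge1}\frac{4^j}{16\cdot24^3j^6}>0,\qquad q_0=c_04^{-k},\qquad q_i=4(1-3/L_i)q_{i-1}.
\]
Then $q_0\le p/2$.
With $j=k+1-i$ we have $L_i\le24j^2$, so
\[
q_{i-1}\le c_04^{-j}\le\frac1{16L_i^3}.
\]
By Lemma~\ref{lem:amp} and induction, every output of height $i$ has $r\ge q_i$.
Since $\sum_i3/L_i\le\pi^2/24<1/2$,
\[
q_k=c_0\prod_{i=1}^k(1-3/L_i)\ge c_0/2 .
\]
Each of the $K$ outputs thus has mean at most $1-c_0$ in absolute value.
Fixed Pauli gates in the parity layers change at most the sign of their product.
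Averaging over the conditioning gives
\[
|x(\theta_+)|\le(1-c_0)^K\le e^{-cd\sqrt p},\qquad c=c_0/(2C).
\]
Adding $\pi$ to an angle is itself a Pauli insertion, so the same bound holds for $\theta_-$.
Lemma~\ref{lem:test} gives the number of shots.
The bounds on depth and qubits follow from $M_i=O(k^4)$ and $K\le d$.
\end{proof}

For $p\le1/2$, Eq.~\eqref{eq:gamma} gives $T_d(\gamma)\le e^{d\sqrt{6p}}$.
Theorems~\ref{thm:upper} and~\ref{thm:uniform} therefore prove Theorem~\ref{thm:main2}.
The proof bounds the weight over all qubits and layers, but uses only the noise on the leaves.
Theorem~\ref{thm:uniform} thus also holds when noise follows gates only and two-qubit gates have a different rate, as in the simulations of~\cite{nil}.

\end{document}
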